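# A worst-case trade-off between Riemannian and full gradients in structured low-rank optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how often an algorithm that minimizes a function over the matrices of rank at most $k$ in a manifold $\mathcal M$ must consult the full gradient rather than Riemannian information alone. Let $N=L\Delta/\epsilon^2$, where $L$ is a Lipschitz constant of the Euclidean gradient and $\Delta$ bounds the initial optimality gap on the feasible set. If all evaluations are made at feasible points and at most $b\ge1$ of them return the full gradient, then, for large $N$, the worst-case number of evaluations needed to reach an $\epsilon$-critical point is of order $N+N^2/b$. The worst case is taken over all $\mathcal M$ and all matrix sizes, and projections onto the feasible set are not counted. For deterministic methods using Riemannian derivatives of order at most two, the lower bound holds for weighted low-rank approximation with an affine $\mathcal M$ and a weight of condition number at most 2. For randomized methods using derivatives of any order, it holds for smooth strongly convex costs.

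**Keywords:** low-rank optimization; rank-adaptive method; Riemannian optimization; oracle complexity; weighted low-rank approximation

## 1 Introduction

Zhou, Huang, Gallivan, Van Dooren and Absil [ZHG+16] studied the problem

$$\min_{X\in\mathcal M_{\le k}} f(X),\qquad \mathcal M_{\le k}:=\{X\in\mathcal M\mid \operatorname{rank}(X)\le k\},\tag{1}$$

for a general submanifold $\mathcal M$ of $\mathbb R^{m\times n}$. Taking $\mathcal M$ affine and

$$f(X)=\|A-X\|_W^2=\operatorname{vec}(A-X)^TW\operatorname{vec}(A-X),\qquad W\succ0,\tag{2}$$

gives structured weighted low-rank approximation, a basic model in system identification and signal processing [Mar12].

Their Riemannian rank-adaptive method (RRAM) uses two kinds of information. Its inner iterations work on a fixed-rank manifold and see only the restriction of the cost to that manifold. The full gradient of an extension of the cost is consulted at most once per outer iteration. The convergence theorems [ZHG+16, Th. 2 and 3] rest on the principle that an occasional gradient step is enough, and they give no rate. We ask what rate a method of this design can have.

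At one extreme, projected gradient descent uses a full gradient at every step. It accumulates at critical points on any closed set [OW25], and the usual descent argument bounds its number of evaluations by $O(N)$, with $N=L\Delta/\epsilon^2$. It has been regarded as a drawback that its iterates depend on values of the cost outside the feasible set [LKB23, OGA26].

For $\mathcal M=\mathbb R^{m\times n}$ those values are indeed unnecessary, since the retraction-free method of [SU15] also needs only $O(N)$ evaluations; see [OUV23] and [OA24, Cor. 3.2]. On general manifolds, Riemannian gradient descent needs $O(\epsilon^{-2})$ evaluations [BAC19], but the constant is that of the cost composed with a retraction and depends on the geometry. Such constants can blow up near rank-deficient matrices, which also limits the scope of the analysis in [ZHG+16]; see [OGA23, Prop. 7.21].

The closest lower bound is the unconstrained bound $\Omega(N)$ of Carmon, Duchi, Hinder and Sidford [CDHS20]. A bound of order $\epsilon^{-2}$ for constrained problems, obtained by hiding the feasible set, appears in [arX26]. The effect of intrinsic curvature on geodesically convex problems is studied in [CB23]. None of these results separates the two kinds of information.

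We prove that, with a budget of $b\ge1$ full gradients, the worst-case number of evaluations at feasible points is

$$\Theta\!\left(N+\frac{N^2}{b}\right)\tag{3}$$

once $N$ exceeds an absolute constant. The result has three parts. First, a method that uses projections onto $\mathcal M_{\le k}$ attains (3) for every closed $\mathcal M$ (Theorem 1). Second, no deterministic method using Riemannian derivatives of order at most two does better, even for (2) with $\mathcal M$ affine and $W$ of condition number at most 2 (Theorem 5). Third, randomization and higher derivatives do not help on smooth costs with the same conditioning (Theorem 6).

Hence a method that matches the guarantee of projected gradient descent must use full gradients in a constant fraction of its evaluations. RRAM itself needs at least of order $N^2$ evaluations in the worst case.

As usual for dimension-free lower bounds, the hard instances depend on the accuracy: $\mathcal M$ is chosen according to $N$ and $b$, and the matrix sizes are polynomial in $k$ and $N$. The lower bounds therefore do not describe the limit $\epsilon\to0$ on one fixed problem, and they do not concern $\mathcal M=\mathbb R^{m\times n}$.

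Section 2 sets up the model. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 applies them to rank-adaptive methods, and Section 6 concludes.

## 2 Notation, Oracles, and Standing Assumptions

Matrices and tensors carry the Frobenius inner product, and Hessians are measured in operator norm. We write $\mathcal M_r$ for the set of matrices of rank $r$ in $\mathcal M$, and $\mathrm P_S(Z)$ for the set of nearest points to $Z$ in a closed set $S$.

**Assumption 1.** *The submanifold $\mathcal M$ is closed in $\mathbb R^{m\times n}$, and a point $X_0\in\mathcal M_{\le k}$ is given.*

**Assumption 2.** *The cost $f$ is the restriction to $\mathcal M_{\le k}$ of a function $F:\mathbb R^{m\times n}\to\mathbb R$ with $L$-Lipschitz gradient, and $f(X_0)-\inf_{\mathcal M_{\le k}}f\le\Delta$.*

Let $\mathrm T_X\mathcal M_{\le k}$ be the Bouligand tangent cone, that is, the set of limits of $(X_i-X)/t_i$ with $X_i\in\mathcal M_{\le k}$ and $t_i\downarrow0$. It contains the cone of velocities of curves used in [ZHG+16]. The two cones coincide when $\mathcal M_{\le k}$ is a smooth manifold, as it is in our lower bounds.

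All elements $\eta$ of $\mathrm P_{\mathrm T_X\mathcal M_{\le k}}(-\nabla F(X))$ have the same norm, denoted by $s(X)$. As for any projection onto a closed cone, they satisfy

$$\langle-\nabla F(X),\eta\rangle=\|\eta\|^2;\tag{4}$$

see [LKB23, Prop. A.6]. The point $X$ is *$\epsilon$-critical* if $s(X)\le\epsilon$. Throughout, $N:=L\Delta/\epsilon^2$.

**Definition 1** (queries)**.** *A* restricted query *at $X\in\mathcal M_{\le k}$ is of one of three types.*

- *A* first-order *query returns $f(X)$ and one $\eta\in\mathrm P_{\mathrm T_X\mathcal M_{\le k}}(-\nabla F(X))$.*
- *A* second-order *query also returns the Riemannian Hessian of $f$ at $X$. This type is used only when $\mathcal M_{\le k}$ and $f$ are smooth.*
- *A* local *query returns the germ of $f$ at $X$ on $\mathcal M_{\le k}$, and thus all its derivatives along the feasible set.*

*A* full query *at $X\in\mathcal M_{\le k}$ returns $\nabla F(X)$ in addition to the restricted answer.*

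Restricted information does not depend on the extension $F$, because $f$ determines $\langle\nabla F(X),V\rangle$ for every tangent $V$. A full query determines the gradient on $\mathcal M$ that is called $\operatorname{grad}f_{\mathrm F}$ in [ZHG+16]. For affine $\mathcal M$ the two gradients agree once $F$ is composed with the projection onto $\mathcal M$.

**Definition 2** ($b$-method)**.** *A* $b$-method *knows $\mathcal M,k,X_0,L,\Delta,\epsilon$ and learns about the cost only through adaptively chosen queries, at most $b$ of which are full. All other computations are free. It succeeds when it queries an $\epsilon$-critical point.*

Requiring the output to be queried changes the count by at most one.

## 3 A Method with Occasional Full Gradients

### 3.1 Algorithm description

Algorithm 1 is projected gradient descent with a stored estimate $G$ in place of $\nabla F(X)$. A trial point that is far enough from $X$ and decreases the cost enough is accepted. Any other trial point is either $\epsilon$-critical or exposes a direction in which $G$ is wrong, and $G$ is then corrected along that direction. A full gradient is requested after every $\lambda^2$ corrections.

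The correction and its analysis are those of the perceptron [Nov62]. The terms *serious step* and *null step* come from bundle methods. Reusing an expensive derivative over many steps is in the spirit of the lazy Hessians of [DCJ23].

**Algorithm 1** Projected descent with a corrected gradient estimate

**Require:** $X_0$, $L$, $\epsilon$, and an integer $\lambda\ge1$.

1. Set $\theta\leftarrow\epsilon/6$ and $X\leftarrow X_0$.
2. Make a full query at $X$. Set $G\leftarrow\nabla F(X)$ and $\ell\leftarrow0$.
3. Choose $Y\in\mathrm P_{\mathcal M_{\le k}}(X-G/(4L))$ and set $D\leftarrow\|Y-X\|$.
4. Make a first-order query at $Y$, obtaining $f(Y)$ and $\eta$. If $\|\eta\|\le\epsilon$, return $Y$.
5. (Serious step.) If $LD\ge\theta$ and $f(Y)\le f(X)-LD^2/2$, set $X\leftarrow Y$ and go to line 3.
6. (Null step.) Set $V\leftarrow(Y-X)/D$ if $LD\ge\theta$, and $V\leftarrow-\eta/\|\eta\|$ otherwise. Set $G\leftarrow G+\theta V$ and $\ell\leftarrow\ell+1$.
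7. If $\ell=\lambda^2$, go to line 2. Otherwise go to line 3.

The projection in line 3 exists by Assumption 1. It can be hard to compute for a general $\mathcal M$, so the next theorem bounds evaluations and not running time.

### 3.2 Termination analysis

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-critical point after at most $1+72N/\lambda$ full queries and $1+72N(1+\lambda)$ first-order queries. For an integer $b\ge1$ and $\lambda=\lfloor72N/b\rfloor+1$, it is a $b$-method that makes at most*

$$2+216N+5184\,N^2/b$$

*queries in total.*

*Proof.* We first show that, in every null step,

$$\langle\nabla F(X)-G,V\rangle\ge\theta.\tag{5}$$

We use the fact that $Y$ minimizes $\langle G,Z-X\rangle+2L\|Z-X\|^2$ over $Z\in\mathcal M_{\le k}$.

Case 1: $LD\ge\theta$. Comparison with $Z=X$ gives $\langle G,Y-X\rangle\le-2LD^2$. The decrease test has failed, so

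$$\langle\nabla F(X),Y-X\rangle\ge f(Y)-f(X)-LD^2/2>-LD^2.$$

Subtracting and dividing by $D$ gives $\langle\nabla F(X)-G,V\rangle>LD\ge\theta$.

Case 2: $LD<\theta$. The vector $-V$ is tangent at $Y$, so the optimality of $Y$ gives $\langle G+4L(Y-X),-V\rangle\ge0$. Hence $\langle G,V\rangle\le4LD$. By (4), $\langle\nabla F(Y),V\rangle=\|\eta\|>\epsilon$, and so $\langle\nabla F(X),V\rangle>\epsilon-LD$. The left-hand side of (5) therefore exceeds $\epsilon-5LD>\theta$.

Let $e=\|\nabla F(X)-G\|$, and let $P$ be the sum of $LD$ over the serious steps since the latest full query. We claim that

$$e^2+\ell\theta^2\le P^2\tag{6}$$

at all times. Both sides vanish after line 2. By (5), a null step lowers $e^2$ by at least $\theta^2$, and it raises $\ell$ by one. A serious step raises $P$ by $LD$ and $e$ by at most $LD$, which preserves (6) because $e\le P$.

Summing over all serious steps gives

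$$\sum LD\le\frac1\theta\sum L^2D^2\le\frac{2L\Delta}{\theta}=72N\theta.\tag{7}$$

In particular there are at most $72N$ serious steps.

Let $\ell_i\le\lambda^2$ be the number of null steps between the $i$th full query and the next one, or the end of the run. By (6) and (7), $\sum_i\sqrt{\ell_i}\le72N$. Thus $\sum_i\ell_i\le72N\lambda$, and at most $72N/\lambda$ of the $\ell_i$ equal $\lambda^2$. Adding the first and the last query yields the two counts.

For the stated $\lambda$ we have $72N/\lambda<b$, so at most $b$ queries are full. The total follows from $1\le\lambda\le1+72N/b$. □

## 4 Lower-Bound Analysis

The hard costs form a chain whose links can only be discovered in order. This device goes back to Nemirovski and Yudin [NY83] and Nesterov [Nes04]. Its use for critical points, with a function that is monotone in each variable, is due to [CDHS20]. We also use the standard linearization of polynomials by rank-one moment matrices [Las01].

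The new ingredient is the arrangement of links of very different lengths. Take $L$ and $\epsilon$ of order one. A very short link of unit slope consumes almost none of the gap $\Delta$. It is too short to be produced by the Hessian of $F$, so it has to be stored in the gradient, where a full query can see it. However, a displacement of length $R$ can change the gradient by $R$, which is enough to switch on $R^2$ new orthogonal links. We therefore build $K$ stages, each with $R^2$ links and a descent of order $R$. A restricted query uncovers one link and a full query uncovers one stage. Choosing $K\approx2b$ and $RK\approx N$ gives $N^2/b$.

Three lemmas serve both lower bounds. Fix integers $R\ge2^{11}$ and $K\ge1$, and set

$$T=R^2,\qquad J=KT,\qquad d=\lceil J+2T^2\ln(8J^2)\rceil,$$

$$\rho_j=\max\{1/T,\ R\,2^{-\operatorname{dist}(j,T\mathbb Z)}\}\qquad(1\le j\le J).$$

For $1\le i\le K$, *stage $i$* consists of the indices $(i-1)T<j\le iT$. An index is *coarse* if $\rho_j\ge1$ and *fine* otherwise. Summing geometric series gives

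$$\rho_{j+1}\le2\rho_j,\qquad\sum_{j\text{ in stage }i}\rho_j\le4R,\qquad\sum_{j\text{ fine in stage }i}\rho_j\le5.\tag{8}$$

Let $\Sigma$ be the set of tuples $x=(x_1,\dots,x_J)$ of unit vectors of $\mathbb R^d$, and let $x_0$ be a fixed unit vector. Regarding tensors as vectors, define

$$w_j(x)=\rho_j\left(x_j,\ x_{j-1},\ x_{j-1}^{\otimes2},\ x_{j-1}^{\otimes3},\ x_{j-1}^{\otimes4},\ x_{j-1}^{\otimes4}\otimes x_j\right),$$

$$w(x)=(1,w_1(x),\dots,w_J(x)),\qquad y(x)=(1,\delta x_1,\dots,\delta x_J),\qquad X(x)=y(x)w(x)^T.$$

The norm $\|w\|$ is constant on $\Sigma$, and we take $\delta=1/(T\sqrt J\,\|w\|)$. Then $\|y\|$ is constant and at most $2$ on $\Sigma$. Let $\mathcal A$ be the affine hull of $X(\Sigma)$.

**Lemma 2.** *The matrices of rank at most one in $\mathcal A$ are exactly those of $X(\Sigma)$. They have rank one and constant norm, and they form a compact submanifold diffeomorphic to $\Sigma$.*

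*Proof.* Every affine relation between entries that holds on $X(\Sigma)$ holds on $\mathcal A$. The upper-left entry is $1$. Hence a matrix of rank at most one in $\mathcal A$ has the form $y(x)\tilde w^T$, where $x\in(\mathbb R^d)^J$ and the first entry of $\tilde w$ is $1$.

The entries of $w(\cdot)$ that are constant are shared by $\tilde w$. Every other entry of $w(\cdot)$ is a constant times a coordinate of $x$ times an entry of $w(\cdot)$ of lower degree. This identity says that an entry in the first row of $X(\cdot)$ is a fixed multiple of an entry in another row, so it holds on $\mathcal A$. Induction on the degree gives $\tilde w=w(x)$.

For each $j$, the numbers $\delta\rho_j(x_j)_l^2$, $1\le l\le d$, are entries of $X(x)$. Their sum is $\delta\rho_j$ on $X(\Sigma)$, hence on $\mathcal A$. Thus $x\in\Sigma$.

Finally, $\|X(x)\|=\|y\|\|w\|$ is constant, and $x$ is recovered linearly from the first column of $X(x)$. □

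The cost depends on unit vectors $u_1,\dots,u_J\in\mathbb R^d$, called *keys*. Put $u_0=x_0$ and $a_j=\langle u_j,x_j\rangle$, so that $a_0=1$. Let $p$ and $g$ be smooth functions that satisfy, for $a,z\in[-1,1]$,

$$\begin{gathered}|p(a,z)|\le3,\qquad\partial_ap(a,z)\ge0,\qquad0\le g(a)\le1,\qquad|g'(a)|\le8,\\ \partial_zp(a,z)\ge\tfrac1{16}\quad\text{and}\quad g(a)\ge\tfrac1{16}\qquad\text{if }|a|\ge\tfrac12.\end{gathered}\tag{9}$$

Define on $\Sigma$

$$E(x)=\sum_{j=1}^J\kappa_j\,\rho_j\,p(a_{j-1},a_j),\qquad\kappa_j=\begin{cases}1&\text{if $j$ is coarse},\\ g(a_{(i-1)T})&\text{if $j$ is fine and in stage $i$}.\end{cases}\tag{10}$$

**Lemma 3.** *We have $|E|\le12RK$. At every $x\in\Sigma$ with $|a_J|<1/2$, the function $X(x)\mapsto E(x)$ on the submanifold $X(\Sigma)$ has a Riemannian gradient of norm greater than $2^{-13}$.*

*Proof.* The first claim follows from (8) and (9).

For the second, let $j$ be the first index with $|a_j|<1/2$, and differentiate (10) with respect to $a_j$. Since $|a_l|\ge1/2$ for all $l<j$, we have $\kappa_j\ge1/16$, and term $j$ contributes at least $\kappa_j\rho_j/16$. Differentiating $p$ in term $j+1$, if present, gives a nonnegative contribution.

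A further contribution, through $g$, arises only if $j$ is a multiple of $T$. By (8) and (9), its absolute value is at most $8\cdot3\cdot5=120$. In that case $\kappa_j=1$ and $\rho_j=R\ge2^{11}$, so $R/16-120\ge R/256$. In all cases,

$$\partial E/\partial a_j\ge\rho_j/256.$$

Now move $x_j$ alone, with unit velocity $v=(u_j-a_jx_j)/\sqrt{1-a_j^2}$, which is orthogonal to $x_j$. Then $\dot a_j=\sqrt{1-a_j^2}\ge\sqrt3/2$. The derivative of $x_j^{\otimes e}$ is a sum of $e$ orthonormal tensors, so

$$\|\dot w\|^2\le2\rho_j^2+(1+2+3+4+4)(2\rho_j)^2\le(8\rho_j)^2.$$

Consequently $\|\dot X\|\le\delta\|w\|+2\|\dot w\|\le17\rho_j$. The norm of the gradient is at least $\dot E/\|\dot X\|\ge\sqrt3/(2\cdot256\cdot17)>2^{-13}$. □

The next lemma adjusts the scales and the rank, and makes the cost strongly convex. The map $\iota(X)=k^{-1/2}I_k\otimes X$ is a linear isometry that multiplies ranks by $k$. We write $\iota^*$ for its adjoint.

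**Lemma 4.** *For every $C_0\ge1$ there are $c,N_0>0$ with the following property. Let $N\ge N_0$ and $k,b\ge1$. Set $\sigma=2^{13}\epsilon$ and $\mu=4C_0\sigma/L$. One can choose $R$ and $K$, with $RK\le N$, such that*

$$Q_*:=\max\{K,(K-b)T\}\ge c\,(N+N^2/b)$$

*and such that the affine space $\mathcal M=\mu\,\iota(\mathcal A)$ has these properties.*

*(i) $\mathcal M_{\le2k-1}=\mathcal M_{\le k}=\mathcal M_k=\mu\,\iota(X(\Sigma))$.*

*(ii) Let $\Phi$ be a smooth function on the matrix space containing $\mathcal A$, with $\|\nabla^2\Phi\|\le C_0$ and $\Phi(X(x))=E(x)$ on $\Sigma$. Then*

$$F(Z)=\sigma\mu\,\Phi(\iota^*Z/\mu)+\tfrac{3L}8\|Z\|^2\tag{11}$$

*satisfies $\frac L2I\preceq\nabla^2F\preceq LI$ and Assumption 2, for every feasible $X_0$. No feasible point with $|a_J|<1/2$ is $\epsilon$-critical.*

*Proof.* Statement (i) follows from Lemma 2, since all ranks in $\mathcal M$ are positive multiples of $k$.

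The Hessian of the first term of (11) has norm at most $C_0\sigma/\mu=L/4$, and that of the second is $\frac{3L}4I$. This gives the Hessian bounds.

By Lemma 2, the second term is constant on the feasible set, so $F(\mu\iota X(x))=\sigma\mu E(x)+\text{const}$. Lemma 3 gives $s>2^{-13}\sigma=\epsilon$ when $|a_J|<1/2$. It also bounds the oscillation of $f$ by $24RK\sigma\mu=C_1RK\epsilon^2/L$, with $C_1=96\cdot2^{26}C_0$. This is at most $\Delta$ whenever $RK\le B:=\lfloor N/C_1\rfloor$.

Take $N_0=2^{11}C_1$, $R=\max\{2^{11},\lfloor B/(2b)\rfloor\}$ and $K=\lfloor B/R\rfloor$. Then $RK\le B$ and $K\ge B/(2R)$.

Case 1: $B/(2b)\ge2^{11}$. Then $R\ge B/(4b)$ and $K\ge2b$, so

$$Q_*\ge KR^2/2\ge BR/4\ge B^2/(16b)\ge(B+B^2/b)/32.$$

Case 2: $B/(2b)<2^{11}$. Then $Q_*\ge K\ge2^{-12}B\ge2^{-25}(B+B^2/b)$.

Since $B\ge N/(2C_1)$, the bound on $Q_*$ follows. □

The second term of (11) does not depend on the keys. A query about $F$ is therefore equivalent to a query of the same type about $\Phi$ at a point $X(x)$, and we argue with $\Phi$ from now on. Since $T\le J\le N^2$, both $m/k$ and $n/k$ are bounded by a polynomial in $N$.

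### 4.1 Lower Bound for Weighted Low-Rank Approximation

**Theorem 5.** *There are absolute constants $c,N_0>0$ such that the following holds. Let $L,\Delta,\epsilon>0$ with $N\ge N_0$, and let $k,b\ge1$. There is an affine space $\mathcal M\subseteq\mathbb R^{m\times n}$, with $m,n\le k\operatorname{poly}(N)$, whose feasible set $\mathcal M_{\le k}=\mathcal M_k$ is a compact manifold and which has this property.*

*For every feasible $X_0$ and every deterministic $b$-method with second-order restricted queries, there is a cost (2), with $A=0$ and $\frac L4I\preceq W\preceq\frac L2I$, that satisfies Assumption 2 and for which none of the first $c(N+N^2/b)$ query points is $\epsilon$-critical.*

*Proof.* We construct a quadratic form $\Phi$, determine which keys a query can reveal, and then choose the keys against the method.

*The cost.* Take

$$p(a,z)=q(a,z):=a^3(2+az),\qquad g(a)=a^4.$$

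Since $\partial_aq=a^2(6+4az)$ and $\partial_zq=a^4$, conditions (9) hold.

For a matrix $V$ of the size of $X(x)$, let $V_j$ be the part of its first row in the position of $w_j$. Let $V_{(i)}$ collect the $V_j$ of stage $i$. Pairing the appropriate component of $V_j$ with $u_{j-1}^{\otimes e}$ ($1\le e\le4$), with $u_j$, or with $u_{j-1}^{\otimes4}\otimes u_j$ defines linear forms $\alpha_{j,e}$, $\beta_j$, $\gamma_j$. They have norm one and depend only on $V_j$. At $X(x)$,

$$\alpha_{j,e}=\rho_ja_{j-1}^e,\qquad\beta_j=\rho_ja_j,\qquad\gamma_j=\rho_ja_{j-1}^4a_j.\tag{12}$$

The first index of stage $i$ is $j_i=(i-1)T+1$, and $\rho_{j_i}=R/2$. Set

$$\Phi=\sum_{j\text{ coarse}}h_j+\sum_{i=1}^KS_i,\tag{13}$$

where

$$h_j=\frac{2\alpha_{j,1}\alpha_{j,2}+\alpha_{j,4}\beta_j}{\rho_j},\qquad S_i=\frac{2\alpha_{j_i,4}}R\sum_{j\text{ fine in stage }i}(2\alpha_{j,3}+\gamma_j).$$

By (12), $\Phi(X(x))=E(x)$.

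For coarse $j$ we have $|h_j(V)|\le3\|V_j\|^2$. A stage has $R^2$ indices, so the Cauchy–Schwarz inequality gives

$$|S_i(V)|\le\frac2R\|V_{(i)}\|\cdot3R\|V_{(i)}\|=6\|V_{(i)}\|^2.$$

Thus $\Phi$ is a quadratic form with $|\Phi(V)|\le9\|V\|^2$. Apply Lemma 4 with $C_0=18$. The function (11) is a quadratic form, so it is (2) with $A=0$ and $W=\frac12\nabla^2F$.

*What a query reveals.* For $\nu\ge0$, let $E^\nu$ be the sum of the terms $j\le\nu+1$ in (10). It involves only keys of index at most $\nu+1$. Let $\Phi^\nu$ be the part of (13) made of the $h_j$ with $j\le\nu+1$ and the $S_i$ with $(i-1)T\le\nu$. It involves only keys of index at most $\nu+T$.

Call $x$ *$\nu$-blind* if $a_l=0$ for all $l>\nu$. At such a point, each term of $E-E^\nu$ contains a factor $a_{j-1}^3$ with $a_{j-1}=0$. Hence $E$ and $E^\nu$ have the same derivatives up to order two at $x$. Likewise, by (12), $\Phi-\Phi^\nu$ is a sum of products of two linear forms that both vanish at $X(x)$. Hence $\nabla\Phi=\nabla\Phi^\nu$ at $X(x)$.

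*A simulated oracle.* Start from $\nu_0=0$. Answer the $t$th query, made at $x^t$, using $E^{\nu_{t-1}}$ in place of $E$ and, if the query is full, $\nabla\Phi^{\nu_{t-1}}$ in place of $\nabla\Phi$. Then set

$$\nu_t=\begin{cases}\nu_{t-1}+1&\text{after a restricted query},\\ \nu_{t-1}+T&\text{after a full query}.\end{cases}$$

The first $t$ answers involve only keys of index at most $\nu_t$. Moreover $\nu_{t-1}\le\min\{(t-1)T,\ t-1+bT\}$, so

$$\nu_{t-1}<J\qquad\text{for all }t\le Q_*.\tag{14}$$

*Choice of the keys.* On receiving query $t\le Q_*$, choose each key $u_l$ with $\nu_{t-1}<l\le\min\{\nu_t,J\}$ orthogonal to $x^1_l,\dots,x^t_l$. After query $Q_*$, or when the method stops if that is earlier, choose each remaining key $u_l$ orthogonal to all the $x^t_l$. These choices are possible because $Q_*\le J<d$.

With these keys, every $x^t$ is $\nu_{t-1}$-blind. The simulated answers are thus the true ones, and the method makes the same queries on the resulting instance. By (14), $a_J=0$ at each of the first $Q_*$ query points. By Lemma 4, none of them is $\epsilon$-critical. □

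### 4.2 Lower Bound for Randomized Methods

A polynomial is determined by its germ, and a random query is not exactly orthogonal to the hidden keys. We deal with both points by flattening each link near zero and drawing the keys at random, following [WS16, CDHS20]. The flattening is compatible with the Hessian bound, even on the shortest links, because $q$ vanishes to third order at $a=0$.

**Theorem 6.** *There are absolute constants $c,N_0>0$ such that the following holds. Let $L,\Delta,\epsilon>0$ with $N\ge N_0$, and let $k,b\ge1$. There is an affine space $\mathcal M$, with the size and feasible-set properties stated in Theorem 5, that has this property.*

*For every feasible $X_0$ and every randomized $b$-method with local restricted queries, there is a $C^\infty$ function $F$, with $\frac L2I\preceq\nabla^2F\preceq LI$, that satisfies Assumption 2 and for which, with probability at least $3/4$, none of the first $c(N+N^2/b)$ query points is $\epsilon$-critical.*

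*Proof.* In this proof $C$ denotes absolute constants.

*The cost.* Fix a smooth even function $\omega$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, is nonincreasing on $[0,\infty)$, and satisfies $|\omega'|\le2$. Take

$$p(a,z)=(1-\omega(Ta))\,q(a,z),\qquad g(a)=1-\omega(4a).$$

On $[-1,1]^2$, both $q(a,z)$ and $-\omega'(Ta)$ are zero or have the sign of $a$. Hence $\partial_ap\ge0$. The other conditions in (9) are immediate.

Define on $\mathbb R^2$

$$\bar q(a,z)=q(a,z)\,\omega(a)\,\omega(z),\qquad\psi(a,z)=\omega(Ta)\,\bar q(a,z).$$

Then $p=\bar q-\psi$ on $[-1,1]^2$. With the compactly supported function $\xi(t)=t^3\omega(t)$, we can write

$$\psi(a,z)=T^{-3}\xi(Ta)\,(2+az)\,\omega(a)\,\omega(z).$$

The derivatives of $\psi$ of order at most two are therefore bounded by $C/T$. Those of $\bar q$ are bounded by $C$.

Let $\pi(t)=t\,\omega(t/T)$. This function is the identity on $[-T,T]$, and $|\pi|\le2T$, $|\pi'|\le C$, $|\pi''|\le C/T$.

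Define $\Phi$ by (13), now with

$$h_j=\rho_j\,(\bar q-\psi)\!\left(\frac{\alpha_{j,1}}{\rho_j},\frac{\beta_j}{\rho_j}\right),\qquad S_i=g\!\left(\frac{2\alpha_{j_i,1}}R\right)\pi(H_i),$$

$$H_i=\sum_{j\text{ fine in stage }i}\left[2\alpha_{j,3}+\gamma_j-\rho_j\,\psi\!\left(\frac{\alpha_{j,1}}{\rho_j},\frac{\beta_j}{\rho_j}\right)\right].$$

At $X(x)$, each $h_j$ and each bracket equals $\rho_jp(a_{j-1},a_j)$. By (8), $|H_i|\le15\le T$ there. Hence $\Phi(X(x))=E(x)$.

*The Hessian bound.* For coarse $j$ we have $\|\nabla^2h_j\|\le C/\rho_j\le C$.

Each bracket in $H_i$ has a gradient of norm at most $C$ and a Hessian of norm at most $C/(T\rho_j)\le C$. There are at most $R^2$ brackets, and they depend on disjoint sets of entries. Thus $\|\nabla H_i\|\le CR$ and $\|\nabla^2H_i\|\le C$. Since $T=R^2$, the product rule gives

$$\|\nabla^2S_i\|\le C\left(\frac1{R^2}\cdot T+\frac1R\cdot R+\frac1T\cdot R^2+1\right)=4C.$$

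The $h_j$ depend on pairwise disjoint sets of entries, and so do the $S_i$. Hence $\|\nabla^2\Phi\|\le C_0$ for an absolute constant $C_0$, and Lemma 4 applies.

*What a query reveals.* Define $E^\nu$ and $\Phi^\nu$ as before, but call $x$ $\nu$-blind if $|a_l|<1/T$ for all $l>\nu$. The functions $p$, $\bar q-\psi$ and $g$ vanish for $|a|\le1/T$. Therefore, if $x$ is $\nu$-blind, then $E=E^\nu$ near $x$ and $\Phi=\Phi^\nu$ near $X(x)$.

*Choice of the keys.* Draw the keys independently and uniformly from $\{\pm d^{-1/2}\}^d$. Fix the random seed of the method and run it against the simulated oracle of the previous proof. If the method stops early or meets a history on which it is undefined, let it continue with restricted queries at $X_0$.

Fix $t\le Q_*$ and $l\le J$. The type of each query is known before it is answered. Consequently, the keys $u_1,\dots,u_{l-1}$ determine whether $\nu_{t-1}<l$, and on that event they also determine $x^t$. Since $u_l$ is independent of these keys, Hoeffding's inequality gives

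$$\Pr\left(\nu_{t-1}<l\ \text{ and }\ |\langle u_l,x_l^t\rangle|\ge1/T\right)\le2e^{-d/(2T^2)}\le\frac1{4J^2}.$$

There are at most $J^2$ pairs $(t,l)$. With probability at least $3/4$, every $x^t$ with $t\le Q_*$ is therefore $\nu_{t-1}$-blind.

On this event, induction on $t$ shows that the simulated run is the true run. By (14), $|a_J|<1/T<1/2$ at its first $Q_*$ query points, so none of them is $\epsilon$-critical. Averaging over the seed, we find a fixed choice of keys for which this conclusion has probability at least $3/4$. □

## 5 Application to Rank-Adaptive Methods

On the instances of Section 4, $\mathcal M$ is flat and the cost is strongly convex, so the rank constraint is the only source of nonconvexity. The feasible set is a compact manifold on which $f$ is smooth. Assumptions 1–3 and 5 of [ZHG+16] thus hold, and so does their Assumption 6 if the exponential map of $\mathcal M_k$ is used to retract its tangent vectors. The following bound therefore applies within the scope of their convergence theory.

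**Corollary 7.** *Let $N\ge N_0$ and $k\ge1$. Run RRAM [ZHG+16, Algorithm 3] with any parameters and any deterministic inner solver that uses only values, Riemannian gradients and Riemannian Hessians at feasible points. There is an instance of (2) satisfying Assumption 2, with $\mathcal M$ affine and $W$ of condition number at most 2, on which none of the first $cN^2$ evaluated points is $\epsilon$-critical.*

*Proof.* Take the space $\mathcal M$ of Theorem 5 with $b=1$. Every feasible matrix has $k$ equal nonzero singular values, so RRAM never reduces the rank. The test in its line 5 requires a rank below $k$, so it always fails, whatever the full gradient is. The run thus depends only on restricted queries, and Theorem 5 applies. □

Changing the rule that triggers the use of the full gradient cannot restore the bound $O(N)$ unless the rule fires often. By Theorems 5 and 6, a $b$-method that always succeeds within $CN$ queries must have $b\ge cN/C$.

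Another possible remedy is to let the method probe the cost at ranks above $k$. For affine $\mathcal M$, this restores the bound $O(N)$ exactly from rank $2k$ on.

**Corollary 8.** *Consider affine spaces $\mathcal M$ and methods without full queries, for which a query at a feasible point returns the germ of $F$ on $\mathcal M_{\le r}$, where $r\ge k$.*

*(i) If $r\ge2k$, then $2+216N$ queries suffice under Assumptions 1 and 2.*

*(ii) If $r<2k$ and $N\ge N_0$, then at least $cN^2$ queries are needed in the worst case, even to succeed with probability $1/2$.*

*Proof.* On the instances of Theorem 6, $\mathcal M_{\le2k-1}=\mathcal M_{\le k}$ by Lemma 4. This proves (ii).

For (i), let $X$ and $Y$ be feasible. The segment joining them lies in $\mathcal M_{\le2k}$, so a query at $X$ determines $\langle\nabla F(X),Y-X\rangle$ for every feasible $Y$. It therefore determines $\nabla(F\circ\Pi)(X)$, where $\Pi$ is the orthogonal projection onto the affine hull of $\mathcal M_{\le k}$. The function $F\circ\Pi$ is an extension of $f$ with $L$-Lipschitz gradient. Theorem 1, applied to this extension with $\lambda=1$, gives the bound. □

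## 6 Conclusions and perspectives

Over the class of problems (1), a budget of $b$ full gradients leads to a worst-case evaluation count of order $N+N^2/b$ for methods that query feasible points. The values of the cost outside the feasible set do not affect which points are critical, but access to their gradient changes the cost of finding such a point. This already happens, for deterministic methods of order at most two, in well-conditioned weighted low-rank approximation with affine structure.

Several questions remain open. Our affine spaces are built for the purpose, and their size is a polynomial of high degree in $N$; we do not know whether a similar gap occurs for Hankel matrices or for spaces of small codimension. We have not shown that the lower bound holds for randomized methods on exactly quadratic costs, nor that it survives full queries at infeasible points. It would also be useful to know for which structures the projection in Algorithm 1 can be replaced by a cheaper operation.
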